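# The Triple Pareto Front of Learning-Augmented One-Max Search and $k$-Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-max search, a trader sees prices in $[1,\theta]$ one at a time and accepts one of them, guided by a prediction of the maximum. Benomar, Croissant, Perchet and Angelopoulos gave a deterministic algorithm that is both Pareto-optimal and smooth. Its smoothness exponent was shown to be optimal only for robustness $r\le\theta^{-2/3}$, and the extension to $k$ units was left open. We determine the optimal exponent in closed form for every robustness level and every $k$, and we find the exact point beyond which no Pareto-optimal algorithm is smooth. We also prove that, for every convex requirement on over-predictions, the largest prediction is the hardest one. This gives the exact trade-off between consistency, robustness and smoothness for all exponents at least $1$, both for $k$-search and for randomized one-max search.

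## 1 Introduction

Learning-augmented algorithms [10, 11] receive a prediction of unknown quality along with their input. They are judged by their performance under a correct prediction (*consistency*), under an arbitrary one (*robustness*), and by how slowly the first degrades into the second as the error grows (*smoothness*). An algorithm with the best consistency for its robustness is called *Pareto-optimal*. Such an algorithm can be brittle, losing much of its advantage under an arbitrarily small error [6].

One-max search is a basic setting for studying this tension. Prices lie in $[1,\theta]$, and the algorithm gets a prediction $y$ of their maximum $p^*$. Sun et al. [12] showed that the best deterministic consistency at robustness $r$ is $1/(r\theta)$. Benomar, Croissant, Perchet and Angelopoulos [3] then gave a deterministic algorithm whose ratio to $p^*$ is at least
$$\max\Big(r,\ \frac1{r\theta}\,\mathcal E^{s}\Big),\qquad \mathcal E=\min\Big(\frac{p^*}{y},\frac{y}{p^*}\Big),\qquad s=\max\Big(1,\ \frac{\ln\theta}{\ln(r\theta)}-2\Big).$$
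Their lower bound matches this exponent only for $r\le\theta^{-2/3}$. It also concerns only deterministic, Pareto-optimal algorithms that sell a single unit, and they propose $k$-search as a next step. We therefore ask: *exactly which combinations of consistency, robustness and smoothness are attainable, and how does the answer change with several units or with randomization?*

### 1.1 Main contributions

Our first result (Theorem 3.1) settles the smoothness of Pareto-optimal $k$-search. Let $a_1<a_2<\cdots$ be the classical reservation prices for robustness $r$. If $a_k<\theta$, the optimal exponent is
$$\frac{\ln(a_{k+1}/\theta)}{\ln(\theta/a_k)} .$$
Otherwise, no Pareto-optimal algorithm is smooth. For $k=1$, this removes the maximum with $1$ from the theorem of [3] and closes its gap. The exponent now tends to $0$ as $r\to\theta^{-1/2}$.

Our second result (Theorem 3.3) applies away from the Pareto front as well. It turns a solution for the single prediction $y=\theta$ into a solution for every prediction, with no loss. Consequently, a triple $(r,c,s)$ with $s\ge1$ is attainable if and only if one explicit $k$-step recursion reaches $c\theta$. The same theorem covers the additive error.

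Finally, we obtain the corresponding exact condition for randomized one-max search (Theorem 4.1), and we quantify the effect of each random bit. For a fixed consistency $c<1/2$ and $r=1/(c\theta)$, the optimal exponent is $\Theta(\ln\theta)$ without randomness, $\Theta(\sqrt{\ln\theta})$ with one random bit, and $O(1)$ with unrestricted randomness.

One case is not settled here: exponents $s<1$ for randomized algorithms, or for $k\ge2$ away from the Pareto front. Our conditions remain necessary there, but they are not sufficient in general.

### 1.2 Related work

**One-max search and $k$-search.** El-Yaniv et al. [7] solved one-max search without predictions and related its randomized version to one-way trading. Lorenz et al. [9] solved $k$-search. We use their reservation prices, and the threat-based principle of selling as late as the target allows.

**Pareto-optimal algorithms.** The consistency–robustness front is due to Sun et al. [12] for one-max search and one-way trading, and to Lee et al. [8] for $k$-search. These results give no smoothness guarantee. Our lower bounds use the prediction $\theta$ and slowly increasing prices, as in [3, 8]. The new work lies in showing that these bounds can be met at every prediction.

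**Smoothness.** Angelopoulos et al. [1] gave error-dependent guarantees for one-max search. Elenter et al. [6] proved that Pareto-optimal one-way trading is brittle, and gave a procedure that decides whether a step-shaped performance profile is feasible for a given prediction. Theorem 3.3 instead compares different predictions and identifies the worst one. Benomar and Perchet [4] obtained smoothness by randomizing a threshold, at a cost in consistency and robustness. Other criteria for choosing a threshold include decision-theoretic measures [2] and prediction-specific optimality under a known error tolerance [13].

## 2 Preliminaries

Fix $\theta>1$. A trader holds $k$ units and receives a prediction $y\in[1,\theta]$. Prices $p=(p_1,\dots,p_n)\in[1,\theta]^n$ arrive online. As in [8], any number of remaining units may be sold at each price. As in [3], an unsold unit pays $1$. We write $\mathsf A(p,y)$ for the average payoff per unit of a deterministic algorithm $\mathsf A$. One-max search is the case $k=1$. We write $k=\infty$ for randomized one-max search against an oblivious adversary, where $\mathsf A(p,y)$ is the expected payoff.

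For $0<r\le c\le1$ and $s\ge0$, an algorithm *attains* $(r,c,s)$ if
$$\frac{\mathsf A(p,y)}{p^*}\ \ge\ \max\big(r,\ c\,\mathcal E(p^*,y)^s\big)\qquad\text{for all }p,y. \tag{1}$$
It is *$r$-robust* if this ratio is always at least $r$, and *$c$-consistent* if the ratio is at least $c$ whenever $y=p^*$.

A *threshold rule* $1\le t_1\le\dots\le t_k\le\theta$ sells unit $i$ at the first price that is at least $t_i$. Its *values* are
$$v_i=1+\frac1k\sum_{l\le i}(t_l-1),\qquad 0\le i\le k .$$
Its payoff is at least $V(p^*)$, where
$$V(q)=1+\int_{[1,q]}(t-1)\,d\nu(t)$$
and $\nu$ is the empirical distribution of the thresholds. For $k=\infty$, a threshold rule draws one threshold from an arbitrary law $\nu$ on $[1,\theta]$, and the same bound holds. The following reduction is standard.

**Lemma 2.1.** *Fix an algorithm $\mathsf A$ and a prediction $y$, and let $W(q)=\inf\{\mathsf A(p,y):p^*=q\}$. There is a threshold rule such that $V(\theta)\ge W(\theta)$, and $V\ge f$ for every continuous $f\le W$. If $k<\infty$, every such $f$ also satisfies $v_{i-1}\ge f(t_i)$ for $1\le i\le k$.*

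For $k<\infty$ and $r<1$, define
$$\rho=1+\frac1{rk},\qquad a_i=1+\Big(\frac1r-1\Big)\rho^{\,i-1}.$$
Since $ra_1=1$ and $ra_{i+1}=ra_i+(a_i-1)/k$, the thresholds $a_i$ have values $ra_{i+1}$. By induction, any thresholds with $v_{i-1}\ge rt_i$ for all $i$ satisfy
$$t_i\le a_i,\qquad v_i\le ra_{i+1}. \tag{2}$$
A robustness $r\in[1/\theta,1)$ is achievable exactly when $\theta\le a_{k+1}$. Lee et al. [8, Section 3.1] proved that the best consistency is then, in our normalization,
$$c_k(r)=\frac1{k\theta}\sum_{i=1}^k\min(a_i,\theta).$$
If $a_k<\theta$, this equals $ra_{k+1}/\theta$. In particular $c_1(r)=1/(r\theta)$.

## 3 Optimally Smooth Algorithms

We first treat Pareto-optimal algorithms, then arbitrary levels of consistency and robustness, and finally the additive error. Proofs are in Appendix A.

### 3.1 Multiplicative error on the Pareto front

**Theorem 3.1.** *Let $k<\infty$, let $r\in[1/\theta,1)$ satisfy $\theta\le a_{k+1}$, and let $c=c_k(r)$.*

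1. *If $a_k<\theta$, then $(r,c,s)$ is attainable if and only if*
$$s\ \ge\ s^*:=\frac{\ln(a_{k+1}/\theta)}{\ln(\theta/a_k)} .$$
2. *If $a_k\ge\theta$, then no $r$-robust and $c$-consistent algorithm is smooth. More precisely, if the ratio of such an algorithm is always at least $\psi(\mathcal E)$ for a continuous function $\psi$, then $\psi(1)\le c-\frac{\theta-1}{k\theta}$.*

For $k=1$ we have $a_1=1/r$ and $a_2=1/r^2$, so $s^*=\frac{\ln\theta}{\ln(r\theta)}-2$. The lower bound of [3] is thus tight for all $r\in(\theta^{-1},\theta^{-1/2}]$. For $k\ge2$, the second case occurs on a whole interval. With two units, for example, smoothness and Pareto-optimality are compatible exactly when $r>2/(\sqrt{1+8\theta}-1)$.

For one unit, an optimal algorithm has a simple form, and it does even better on under-predictions.

**Proposition 3.2.** *Let $k=1$, $r\in(\theta^{-1},\theta^{-1/2}]$, $c=1/(r\theta)$ and $\alpha=s^*/(1+s^*)$. The threshold*
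$$\Phi(y)=r\theta\cdot\max\Big(1,\frac y{r\theta}\Big)^{\alpha}$$
*satisfies (1) with exponent $s^*$ when $p^*\le y$, and with exponent $\alpha$ when $p^*\ge y$. No deterministic $r$-robust and $c$-consistent algorithm improves either exponent.*

The affine threshold of [3] does not achieve $s^*$ in general. Taking $p^*=\theta$ and $y\uparrow\theta$ shows that its exponent is at least $(1-r^2\theta)/(1-r)$. As $r\uparrow\theta^{-1/2}$, the ratio of this quantity to $s^*$ tends to $\ln\sqrt\theta/(1-\theta^{-1/2})>1$.

### 3.2 Beyond the Pareto front

In the second case of Theorem 3.1, smoothness must be paid for in consistency or robustness. We determine the price for a general class of requirements.

Let $0<r\le c<1$. A *profile* is a continuous convex function $G$ on $[0,1]$ with $G(0)=0$, $G(1)=c$ and $G(x)\ge rx$. Such a function is increasing and satisfies $G(x)\le cx$. An algorithm *follows $G$ at $y$* if, for all $p$,
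$$\mathsf A(p,y)\ \ge\ \begin{cases}y\,G(p^*/y)&\text{if }p^*\le y,\\ \max(cy,\ rp^*)&\text{if }p^*\ge y.\end{cases} \tag{3}$$
For $v\ge1$, put $F(v)=\max\{q\in[0,\theta]:\theta G(q/\theta)\le v\}$. This function is nondecreasing, and $F(1)\ge\min(\theta,1/c)>1$.

**Theorem 3.3.** *For every profile $G$ and every $k<\infty$, the following are equivalent.*

1. *Some algorithm follows $G$ at every $y\in[1,\theta]$.*
2. *Some algorithm follows $G$ at $y=\theta$.*
3. *The recursion $u_0=1$, $u_i=u_{i-1}+(F(u_{i-1})-1)/k$ satisfies $u_k\ge c\theta$.*

The substance is the passage from $y=\theta$ to smaller predictions. There, the algorithm must also keep units in reserve for prices above $y$. We contract the solution for $\theta$ towards the price $1$, drop its lowest thresholds, and use the freed units as the reserve. For $k=1$ on the Pareto front, this construction returns the affine threshold of [3], which it therefore generalizes.

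Take $G(x)=\max(rx,cx^{1+s})$. Then (1) and (3) agree for $p^*\le y$, and (3) implies (1) when $s\ge1$. This gives the triple front.

**Corollary 3.4.** *Let $k<\infty$, $0<r\le c<1$ and $s\ge1$. The triple $(r,c,s)$ is attainable if and only if $u_k\ge c\theta$, where*
$$u_0=1,\qquad u_i=u_{i-1}+\frac1k\left[\min\left\{\theta,\ \frac{u_{i-1}}r,\ \Big(\frac{\theta^su_{i-1}}c\Big)^{\frac1{1+s}}\right\}-1\right].$$

For $k=1$ the condition reads $rc\theta\le1$ and $c^{2+s}\theta\le1$. In this case it is exact for all $s\ge0$. Indeed, if $c>\theta^{-1/2}$ we apply Proposition 3.2 with robustness $1/(c\theta)$, and otherwise we use the threshold $\sqrt\theta$.

### 3.3 Additive error

Now take $G(x)=\max(rx,\ cx-\beta(1-x))$. If $\beta\ge c$ and $p^*\ge y$, then $cy\ge cp^*-\beta(p^*-y)$. Theorem 3.3 therefore gives the following.

**Corollary 3.5.** *Let $k<\infty$, $0<r\le c<1$ and $\beta\ge c$. The ratio $\max\big(r,\ c-\beta|p^*-y|/p^*\big)$ can be guaranteed for all $p,y$ if and only if condition 3 of Theorem 3.3 holds with*
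$$F(v)=\min\Big\{\theta,\ \frac vr,\ \frac{v+\beta\theta}{c+\beta}\Big\}.$$

## 4 Randomized One-Max Search

With unrestricted randomness, the recursion becomes an integral. Proofs are in Appendix B.

**Theorem 4.1.** *Let $G$ be a profile with $c\theta>1$. Some randomized algorithm follows $G$ at every prediction if and only if*
$$\int_1^{c\theta}\frac{dv}{F(v)-1}\le1. \tag{4}$$
*In particular, for $s\ge1$, the triple $(r,c,s)$ is attainable by a randomized algorithm if and only if*
$$r\ln\frac{q_1-1}{q_0-1}+\frac{c(1+s)}{\theta^s}\int_{q_1}^\theta\frac{q^s}{q-1}\,dq\ \le\ 1, \tag{5}$$
*where $q_0=\min\{1/r,\ (\theta^s/c)^{1/(1+s)}\}$ and $q_1=\max\{q_0,\ \theta(r/c)^{1/s}\}$. For every $s\in(0,1)$, there are $r,c,\theta$ that satisfy (5) although $(r,c,s)$ is not attainable.*

For $r\ge1/\theta$, letting $s\to\infty$ in (5) gives $r\ln\frac{\theta-1}{1/r-1}+\frac{(c-r)\theta}{\theta-1}\le1$, the one-way trading front of [12].

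A $k$-search algorithm is the same as a uniform mixture of $k$ deterministic one-max search algorithms, one per unit. (See [5] for this equivalence in metrical task systems.) Thus $k=2^b$ corresponds to $b$ random bits.

**Corollary 4.2.** *Fix $c\in(0,1)$, and let $s_k(\theta)$ be the infimum of the $s$ for which $(1/(c\theta),c,s)$ is attainable. Let $\theta\to\infty$. If $k<\infty$ is fixed and $kc$ has fractional part $\{kc\}\neq0$, then*
$$s_k(\theta)\ \sim\ \left(\frac{\ln\theta}{\ln(1/\{kc\})}\right)^{1/(k-\lfloor kc\rfloor)} .$$
*Moreover, $\max(1,s_\infty(\theta))\to\max\big(1,\frac c{1-c}\big)$.*

## 5 Conclusion

We determined the optimal smoothness of Pareto-optimal algorithms for every number of units and every robustness level. For exponents at least $1$, we also determined the whole triple front, with or without randomization. For smaller exponents, an intermediate prediction can be harder than $\theta$, and a closed form for that part of the front remains open. It would also be interesting to find an analogue of Theorem 3.3 for $k$-min search.

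# Appendices

## A Proofs of Sections 2 and 3

### A.1 Reduction to thresholds

*Proof of Lemma 2.1.* Run $\mathsf A$ on the increasing prices $1+j(\theta-1)/n$, for $0\le j\le n$. Let $\nu_n$ be the law of the payoff of a uniformly chosen unit (for $k=\infty$, of the only unit), and let $V_n$ be the associated function $V$. If all prices after a grid point $q$ are replaced by $1$, the payoff of $\mathsf A$ is exactly $V_n(q)$. Hence $V_n\ge W$ on the grid, which contains $\theta$.

Pass to a subsequence along which $\nu_n$ converges weakly to some $\nu$. For finite $k$, the limit is again an empirical distribution of $k$ points. The function $t\mapsto(t-1)\mathbf 1_{t\le q}$ is bounded and upper semicontinuous, so
$$V(q)\ge\limsup_n V_n(q)\qquad\text{for every }q. \tag{6}$$
This gives $V(\theta)\ge W(\theta)$. Approaching $q$ from below by grid points gives $V(q)\ge f(q)$.

For the last claim, if $t_i>1$, then $f(q)\le V(q)\le v_{i-1}$ for $q<t_i$, and we let $q\uparrow t_i$. If $t_i=1$, then $f(1)\le V(1)=1=v_{i-1}$. ∎

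### A.2 The largest prediction is the hardest

*Proof of Theorem 3.3.* Let $g(q,y)=yG(q/y)$ for $0<q\le y$. This is the perspective of a convex function, so it is jointly convex. For $n\ge1$, call $(t_1,\dots,t_n;y)$ *admissible* if
$$1\le t_1\le\dots\le t_n\le y,\qquad v_{i-1}\ge g(t_i,y)\ \ (1\le i\le n),\qquad v_n\ge cy .$$
Values are always computed with the factor $1/k$. For fixed $n$, the admissible tuples form a convex set.

Suppose that the $n$ lowest thresholds of a rule are admissible for $y$. If $q<t_n$ and $t_i$ is the first threshold above $q$, then $V(q)=v_{i-1}\ge g(q,y)$. If $q\ge t_n$, then $V(q)\ge cy$. So the rule satisfies (3), except possibly for the bound $rp^*$ when $p^*>y$.

Condition 1 clearly implies condition 2. Under condition 2, Lemma 2.1 gives thresholds with $t_i\le F(v_{i-1})$ and $v_k\ge c\theta$. By induction $v_i\le u_i$, so condition 3 holds.

Now assume condition 3 and set $t_i=F(u_{i-1})$. Then $v_i=u_i$, the tuple $(t_1,\dots,t_k;\theta)$ is admissible, and (2) applies. Also set $t_{k+1}=\theta$ and $v_{k+1}=v_k+(\theta-1)/k$. The inequality $v_{i-1}\ge g(t_i,\theta)$ then holds for all $i\le k+1$.

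**Step 1: contraction.** For $0\le m\le k$, define
$$\mu_m=\frac{1-c}{ra_{m+1}-c},\qquad y_m=1+\mu_m(\theta-1).$$
Then $1=\mu_0>\mu_1>\dots>\mu_k>0$ and $y_0=\theta$. Since $ra_{k+1}\ge v_k\ge c\theta$, we have $y_k\le1/c$. Define
$$t^m_i=1+\mu_m(t_{m+i}-1),\qquad 1\le i\le k-m+1,$$
and let $v^m_i$ be the values of these thresholds. By (2), $\mu_m(v_m-c)\le1-c$. Hence, for $0\le i\le k-m+1$,
$$v^m_i=1+\mu_m(v_{m+i}-v_m)\ \ge\ \mu_mv_{m+i}+(1-\mu_m)c .$$
By convexity and $g(1,1)=c$,
$$g(t^m_i,y_m)\le\mu_m\,g(t_{m+i},\theta)+(1-\mu_m)c\le v^m_{i-1}.$$
Moreover, $v_k\ge c\theta$ and $t^m_{k-m+1}=y_m$ give
$$v^m_{k-m}\ge cy_m,\qquad v^m_{k-m+1}\ge cy_m+\frac{y_m-1}k=:L_m .$$

**Step 2: interpolation.** Fix $1\le m\le k$ and let $n=k-m+1$. By Step 1, both $(t^m_1,\dots,t^m_n;y_m)$ and $(t^{m-1}_1,\dots,t^{m-1}_n;y_{m-1})$ are admissible. Their final values are at least $L_m$ and $cy_{m-1}$, respectively. Since $r\le c$,
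$$\frac{\mu_{m-1}}{\mu_m}=1+\frac{a_m-1}{k(ra_m-c)}\ge1+\frac1{kc}.$$
It follows that
$$cy_{m-1}\ \ge\ c+\Big(c+\frac1k\Big)\mu_m(\theta-1)=L_m .$$
Taking convex combinations, every $y\in[y_m,y_{m-1}]$ has $n$ admissible thresholds with final value at least $L_m$.

**Step 3: the reserve.** Give each of the remaining $m-1$ units, in turn, the threshold $\min(\theta,v/r)$, where $v$ is the current value. These thresholds are nondecreasing, and they are at least $y$ because $v\ge cy$. They ensure $V(q)\ge rq$ on $[y,\theta]$, provided that the final value is at least $r\theta$. As long as $v<r\theta$, each new threshold multiplies $v-r$ by $\rho$. It therefore suffices to prove
$$L_m-r\ \ge\ r\rho^{1-m}(\theta-1). \tag{7}$$

Put
$$S=r(\rho-\rho^{1-m})=\frac1k\sum_{l=0}^{m-1}\rho^{-l}\le\frac mk,\qquad M=ra_{m+1}-c>0 .$$
We have the two expressions
$$M=(1-r)\rho^m-(c-r)=1-c+S(a_m-1).$$
The first, together with $c+1/k=r\rho+(c-r)$, gives
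$$\Big(c+\frac1k\Big)(1-c)-r\rho^{1-m}M=(c-r)(1-c-S).$$
Using the second, we obtain
$$\begin{aligned}M\big[L_m-r-r\rho^{1-m}(\theta-1)\big]&=(c-r)\big[M+(\theta-1)(1-c-S)\big]\\&=(c-r)\big[(1-c)\theta-S(\theta-a_m)\big].\end{aligned}$$
The last bracket is nonnegative. Indeed, $t_i\le\theta$ for all $i$ and $t_i\le a_m$ for $i\le m$, so
$$(1-c)\theta\ \ge\ \theta-v_k=\frac1k\sum_{i=1}^k(\theta-t_i)\ \ge\ \frac mk(\theta-a_m)^+ .$$
This proves (7), and covers all $y\in[y_k,\theta]$.

If $y<y_k$, then $cy\le1$. Every payoff is at least $1$, so (3) only asks for $r$-robustness. The rule constructed for $y_k$ provides it. ∎

### A.3 The optimal exponent on the Pareto front

*Proof of Theorem 3.1.* **Lower bounds.** Apply Lemma 2.1 at $y=\theta$ to an $r$-robust and $c$-consistent algorithm. By (2), $t_i\le\min(a_i,\theta)$. Consistency gives
$$\frac1k\sum_it_i=v_k\ge c\theta=\frac1k\sum_i\min(a_i,\theta).$$
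Hence $t_i=\min(a_i,\theta)$ for every $i$.

If $a_k\ge\theta$, then $t_k=\theta$, and the lemma gives $\theta\psi(1)\le v_{k-1}=c\theta-(\theta-1)/k$. This is part 2.

If $a_k<\theta$ and the algorithm attains $(r,c,s)$, the lemma gives $ra_k=v_{k-1}\ge ca_k(a_k/\theta)^s$. Since $c/r=a_{k+1}/\theta$, this means $s\ge s^*$.

**Upper bound.** Assume $a_k<\theta$, so that $r\le c<1$, and write $s=s^*$. If $s=0$, then $c=r$ and the thresholds $a_i$ suffice. If $s\ge1$, then $ra_i\ge ca_i(a_i/\theta)^s$ for all $i\le k$. The recursion of Corollary 3.4 thus gives $u_i=ra_{i+1}$, and $u_k=c\theta$ as required.

It remains to treat $0<s<1$. Fix $y$ and put
$$\gamma=\frac1r,\qquad\kappa=\frac\gamma k=\rho-1,\qquad w=\ln\frac\theta{a_k},\qquad d=sw=\ln\frac{a_{k+1}}\theta=\ln\frac cr,$$
$$\tau(q)=\Big(1-\frac{|\ln(q/y)|}w\Big)^+,\qquad\Gamma(q)=q\,e^{d\tau(q)} .$$
The guarantee (1) reads $\mathsf A(p,y)\ge r\Gamma(p^*)$. Since $s<1$, the function $\Gamma$ is an increasing bijection of $(0,\infty)$. Our algorithm uses the thresholds
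$$z_0=\gamma,\qquad t_i=\Gamma^{-1}(z_{i-1}),\qquad z_i=z_{i-1}+\kappa(t_i-1)\qquad(1\le i\le k).$$
By induction, both sequences increase, $v_i=rz_i$, and $1/c\le t_i\le z_{i-1}\le a_i<\theta$. Since $v_{i-1}=r\Gamma(t_i)$, the guarantee holds for $p^*<t_k$. For $p^*\ge t_k$, it suffices to prove $z_k\ge\Gamma(\theta)$.

**Step 1: linearization.** Write $\tau_i=\tau(t_i)$, so that $t_i=e^{-\Delta_i}z_{i-1}$ with $\Delta_i=d\tau_i$. Regard $z_k$ as a function of free variables $\Delta\in\mathbb R^k$. Since $z_i=\kappa(t_1+\dots+t_i+k-i)$, each $z_i$ is a nonnegative combination of exponentials of linear forms in $\Delta$. Therefore $\ln z_k$ is convex.

At $\Delta=0$ we have $z_k=a_{k+1}$ and $\partial z_k/\partial\Delta_i=-\kappa a_i\rho^{k-i}$. The tangent inequality gives
$$\ln z_k\ \ge\ \ln a_{k+1}-d\sum_{i=1}^k\omega_i\tau_i,\qquad\omega_i=\frac{\kappa a_i\rho^{k-i}}{a_{k+1}} .$$
As $\ln\Gamma(\theta)=\ln a_{k+1}-d(1-\tau(\theta))$, it is enough to show
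$$\sum_{i=1}^k\omega_i\tau_i\le1-\tau(\theta). \tag{8}$$

Let $P_m=\sum_{l=1}^m\rho^{-l}=(1-\rho^{-m})/\kappa$, and put $\varepsilon=P_{k-1}/k$ and $\chi=1-\varepsilon\ge1/k$. Direct substitution gives
$$a_i=\kappa\rho^{i-1}(k-P_{i-1}),\qquad \frac\rho\kappa(k-P_k)=k+\sum_{m=1}^{k-1}P_m .$$
Consequently,
$$\omega_i=\frac{k-P_{i-1}}{k+\sum_{m=1}^{k-1}P_m},\qquad Q:=\frac{a_{k+1}}{a_k}=1+\frac{\gamma-1}{k\chi}\le\gamma. \tag{9}$$

**Step 2: spacing of the thresholds.** Let $X=Qe^{-d\tau_i}$. It lies in $[1,Q]$, because $\ln Q=w+d$. Since $z_{i-1}\ge\gamma$,
$$\frac{z_i}{z_{i-1}}\ \ge\ 1+\frac{\gamma X/Q-1}k\ \ge\ 1+\chi(X-1)\ \ge\ X^\chi. \tag{10}$$
The middle inequality compares two affine functions of $X$, and by (9) it holds at $X=1$ and at $X=Q$.

Let $\xi_i=\ln(t_i/y)/w$, and call $i$ *active* if $|\xi_i|<1$. The active indices are consecutive, and $\tau_i=0$ for all other indices. For active $i$,
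$$\ln z_{i-1}=\ln y+w(\xi_i+s-s|\xi_i|),\qquad\ln X=w(1+s|\xi_i|).$$
If $i$ and $i+1$ are both active, (10) therefore gives
$$(\xi_{i+1}-s|\xi_{i+1}|)-(\xi_i-s\varepsilon|\xi_i|)\ge\chi .$$
Since $\varepsilon\le1$, the numbers $\phi_i=(\xi_i-s\varepsilon|\xi_i|)/\chi$ then satisfy
$$\phi_{i+1}-\phi_i\ge1. \tag{11}$$
Put $B_-=(1+s\varepsilon)/\chi$ and $B_+=(1-s\varepsilon)/\chi$, so that $B_-\ge B_+\ge1$. Then $\tau_i=T(\phi_i)$, where
$$T(x)=\begin{cases}(1+x/B_-)^+&\text{if }x\le0,\\(1-x/B_+)^+&\text{if }x\ge0.\end{cases}$$

**Step 3: evenly spaced points.** We claim that
$$\sum_{i=1}^k\omega_iT(i-\lambda)\le1\qquad\text{for every real }\lambda\in[1,k]. \tag{12}$$
For $k=1$ this holds because $\omega_1=1$, so let $k\ge2$. The function $T$ is convex on each half-line. The sum is thus convex in $\lambda$ between consecutive integers, and we may assume that $\lambda=J$ is an integer.

Let $D=\sum_{i\ne J}T(i-J)$. The sequence $P_m$ is concave with $P_0=0$, so $P_m\ge k\varepsilon m/(k-1)$ for $m\le k-1$. By (9),
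$$\sum_i\omega_iT(i-J)\le\frac{1-\varepsilon\frac{J-1}{k-1}+D}{1+k\varepsilon/2}.$$
It therefore suffices to show
$$\frac D\varepsilon\ \le\ \frac k2+\frac{J-1}{k-1}. \tag{13}$$

*Case 1: only the indices $J\pm1$ contribute to $D$.* We have $T(1)\le\varepsilon$, which proves (13) for $J=1$. Since $B_-+B_+=2/\chi$, we also have
$$T(-1)+T(1)=2-\frac1{B_-}-\frac1{B_+}\le2\varepsilon .$$
For $J\ge2$, the right side of (13) is at least $\frac k2+\frac1{k-1}\ge2$, as required.

*Case 2: some index with $|i-J|\ge2$ contributes.* Then $k\ge3$ and $B_->2$. Let $\zeta=\varepsilon/\chi$. From $B_-=1+(1+s)\zeta$ we get $\zeta>1/2$. From $\rho\ge1+1/k$ we get
$$1+\zeta=1/\chi\le(1+1/k)^{k-1}.$$
For $B\ge1$ and any integer $n\ge1$, the AM–GM inequality gives
$$\sum_{j=1}^n\Big(1-\frac jB\Big)=n-\frac{n(n+1)}{2B}\le\frac{B-1}2+n+\frac12-\sqrt{n(n+1)}\le\frac{B-1}2+0.086 .$$
The final bound also holds for an empty sum. Applying it on both sides of $J$ gives $D\le\zeta+0.172$. Hence
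$$D/\varepsilon\le H(\zeta):=(\zeta+0.172)(1+1/\zeta),$$
and $H$ is increasing on $[1/2,\infty)$. There are three possibilities.

- If $k\ge6$, then $\zeta<e-1<1.72$, and $H(1.72)<3\le k/2$.
- If $k=5$, then $\zeta<1.1$, and $H(1.1)<5/2$.
- If $k\in\{3,4\}$, then $\zeta<1$, so $B_+\le1+\zeta<2$. The distant contributing index must lie to the left of $J$, so $J\ge3$. The right side of (13) is then at least $5/2>H(1)$.

This proves (12).

**Step 4: proof of (8).** We may assume that some index is active.

Suppose first that $y\le a_k$, so that $\tau(\theta)=0$. Choose $\lambda\in[1,k]$ as follows.

- If $\phi_i\le0$ for all active $i$, take the last active index.
- If $\phi_i>0$ for all active $i$, take the first active index.
- Otherwise take $\lambda=J+\min(1,-\phi_J)$, where $\phi_J\le0<\phi_{J+1}$.

By (11), $i-\lambda$ lies between $0$ and $\phi_i$ for every active $i$. Hence $\tau_i\le T(i-\lambda)$ for all $i$, and (12) gives (8).

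Suppose now that $y>a_k$, and let $\sigma=\ln(\theta/y)/w=1-\tau(\theta)\in[0,1)$. Since $t_k\le a_k$, we have $\xi_k\le\sigma-1<0$. If $i$ is active, then so are $i,\dots,k$, and (11) gives
$$\tau_i=1+\xi_i\le\sigma-\frac{k-i}{B_-}\le\sigma\,T(i-k).$$
By (12) with $\lambda=k$, we get $\sum_i\omega_i\tau_i\le\sigma$, which is (8). ∎

### A.4 One unit

*Proof of Proposition 3.2.* Write $s=s^*$ and $b=r\theta=1/c$. Then $\theta=b^{2+s}$ and $1/r=b^{1+s}$. It follows that $r\theta\le\Phi(y)\le1/r$, so the ratio is at least $\min(1/\Phi(y),\ \Phi(y)/\theta)\ge r$.

Suppose $p^*<\Phi(y)$. If $y\le b$, the ratio is $1/p^*\ge c$. Otherwise $p^*<y$ and $(p^*)^{1+s}\le\Phi(y)^{1+s}=by^s$, so $1/p^*\ge c(p^*/y)^s$.

Suppose $p^*\ge\Phi(y)$. The payoff is at least
$$b^{1-\alpha}y^\alpha=c\,\theta^{1-\alpha}y^\alpha\ge c\,p^*(y/p^*)^\alpha .$$
This is the claim for $p^*\ge y$, and it gives a ratio of at least $c$ for $p^*\le y$.

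The lower bound in Theorem 3.1 uses only $y=\theta$, so $s$ is optimal for $p^*\le y$. For the other exponent, let $b<y<\theta$. Since $cy>1$, consistency on the sequence $(y,1)$ forces the algorithm to accept $y$. On the sequence $(y,\theta)$, an exponent $u$ then requires $y/\theta\ge c(y/\theta)^u$. Letting $y\downarrow b$ gives $r^{1-u}\ge c$, that is, $u\ge\alpha$. ∎

## B Proofs of Section 4

*Proof of Theorem 4.1.* **Necessity.** Suppose that, at some prediction, an algorithm always earns at least $f(p^*)$, where $f$ is continuous and increasing with $f(1)\le1<f(\theta)$. Take $\nu$ and $V\ge f$ from Lemma 2.1. For $v\in(1,V(\theta)]$, let $R(v)=\min\{q:V(q)\ge v\}$. The map $R$ sends Lebesgue measure to $(t-1)\,d\nu(t)$, and $R(v)\le f^{-1}(v)$ for $v\le f(\theta)$. Therefore
$$\int_1^{f(\theta)}\frac{dv}{f^{-1}(v)-1}\le\int_1^{V(\theta)}\frac{dv}{R(v)-1}=\nu((1,\theta])\le1. \tag{14}$$
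Taking $y=\theta$ and $f(q)=\theta G(q/\theta)$ gives (4).

**Sufficiency.** Assume (4), and fix $\lambda<1$ with $\lambda c\theta>1$. Then $I:=\int_1^{\lambda c\theta}dv/(F(v)-1)<1$. Suppose that the recursion of Theorem 3.3 has $u_k<\lambda c\theta$. Its steps are at most $(\theta-1)/k$, and the integrand is nonincreasing. Comparing the left Riemann sum with the integral gives
$$1=\sum_{i=1}^k\frac{u_i-u_{i-1}}{F(u_{i-1})-1}\le I+\frac{\theta-1}{k(F(1)-1)} .$$
This is false for large $k$, so $u_k\ge\lambda c\theta$ for large $k$.

The function $\lambda G$ is a profile for $(\lambda r,\lambda c)$. Its recursion uses $F(v/\lambda)\ge F(v)$, so it also reaches $\lambda c\theta$. For each $y$, the proof of Theorem 3.3 gives a threshold law whose function $V$ is at least $\lambda$ times the right side of (3). Let $\lambda\uparrow1$ along a sequence for which these laws converge weakly. By (6), the limit law follows $G$ at $y$.

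As in Corollary 3.4, the profile $G(x)=\max(rx,cx^{1+s})$ gives the statement for $s\ge1$. The substitution $v=\theta G(q/\theta)$ turns (4) into (5).

**Exponents below $1$.** Fix $s\in(0,1)$ and $c\in(\frac s2,\frac s{1+s})$. Let $r=1/\theta$ and $\theta\to\infty$. On $[1,c\theta]$ we have $F(v)=(\theta^sv/c)^{1/(1+s)}$, and $F(1)\to\infty$. Hence
$$\int_1^{c\theta}\frac{dv}{F(v)-1}\ \longrightarrow\ \frac{c(1+s)}s. \tag{15}$$
The limit is less than $1$, so (5) holds for large $\theta$.

Now take $y=\sqrt\theta$ and $f(q)=cq\,\mathcal E(q,y)^s$. Since $f^{-1}(1)/y\to0$ and $\theta/y\to\infty$, the left side of (14) is at least
$$\int_{f^{-1}(1)}^\theta\frac{f'(q)}q\,dq\ \longrightarrow\ \frac{c(1+s)}s+\frac{c(1-s)}s=\frac{2c}s>1 .$$
So $(r,c,s)$ is not attainable for large $\theta$. ∎

*Proof of Corollary 4.2.* With $r=1/(c\theta)$, we may ignore the term $v/r$ in $F$. For lower bounds, deleting it only makes the conditions easier to satisfy. For upper bounds, it is redundant on $v\ge1$ when $c^{2+s}\theta\ge1$, and otherwise the triple is already attained deterministically by Proposition 3.2.

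The statement for $k=\infty$ now follows from Theorem 4.1 and the limit (15), which holds for every fixed $s>0$.

For finite $k$, let $h=k-\lfloor kc\rfloor$, fix $C>0$, and choose $s$ so that
$$\delta:=\frac1{1+s}=\Big(\frac C{\ln\theta}\Big)^{1/h}.$$
Then $s\ge1$ for large $\theta$, so Corollary 3.4 applies. The thresholds $t_i=F(u_{i-1})$ satisfy
$$\ln\frac\theta{t_i}=\delta\Big(\ln\frac{c\theta}{u_{i-1}}\Big)^+,\qquad\frac{t_i}k\le u_i\le t_i .$$
By induction, $\ln(\theta/t_i)=\delta^i\ln\theta+O(\delta)$. Thus $t_i/\theta$ tends to $0$ for $i<h$, to $e^{-C}$ for $i=h$, and to $1$ for $i>h$. Hence
$$\frac{u_k}\theta\ \longrightarrow\ \frac{\lfloor kc\rfloor+e^{-C}}k .$$
For large $\theta$, the triple is therefore attainable if $C<\ln(1/\{kc\})$, and is not attainable if $C>\ln(1/\{kc\})$. This is the claimed asymptotic formula. ∎
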